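# RE-ENTRANT PHASE TRANSITIONS OF SPECTRAL COMMUNITY DETECTION IN DEGREE-CORRECTED GRAPH MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies the set of signal strengths at which the normalized modularity matrix of a dense degree-corrected block model has an informative eigenvector. This set need not be a half-line: clustering may work, then fail, then work again as the communities get stronger. For every distribution of the node weights, we show that (i) each signal eigenvalue produces at most one isolated eigenvalue, and (ii) each spectral bulk of width $w$ hides an interval of signal strengths of length at least $w/3$, the constant $1/3$ being optimal. We then determine all the phase diagrams of graphs with $r$ distinct weights: (iii) there are at most $2r-1$ transitions, and any $2r-1$ distinct positive numbers occur as the transition points.

*Index Terms*— community detection, spectral clustering, spiked random matrices, phase transitions, inverse spectral problems.

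## 1. INTRODUCTION

The performance of a spectral method on a random graph model is usually summarized by one number, the signal strength above which an eigenvector becomes correlated with the communities. For the homogeneous stochastic block model, this number describes the whole phase diagram [1]. We ask whether one number still suffices when the degrees are heterogeneous.

We work with the degree-corrected stochastic block model (DC-SBM) [2]. A node $i$ of class $\mathcal C_a$ and a node $j$ of class $\mathcal C_b$ are linked with probability $q_iq_jC_{ab}$, where the weights $q_i$ are drawn from a measure $\mu$. With $\mathbf A$ the adjacency matrix and $\hat{\mathbf q}=\frac1n\mathbf A\mathbf 1_n$, Tiomoko Ali and Couillet [3, 4] studied

$$\mathbf L=\frac1{\sqrt n}\mathcal D(\hat{\mathbf q})^{-1}\left[\mathbf A-\frac{\hat{\mathbf q}\hat{\mathbf q}^{\mathsf T}}{\frac1n\hat{\mathbf q}^{\mathsf T}\mathbf 1_n}\right]\mathcal D(\hat{\mathbf q})^{-1}.$$

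They found that a signal eigenvalue $\ell$ creates an isolated eigenvalue at each solution $\rho$ of $\ell e_2(\rho)=-1$ outside the limiting spectrum, where $e_2$ is the limiting Stieltjes transform. The criterion in [3] allows for several bulks and is stated gap by gap. It leaves open how the gaps fit together. Their ranges of $\ell$ might overlap, so that a new informative eigenvector appears before the previous one is lost. They might instead leave holes.

We prove that they always leave holes, we give the optimal lower bound on the size of the holes, and we show that the holes can be placed anywhere. For instance, suppose that 98% of the nodes have weight $0.8$ and the others weight $0.1$. At $\ell=1.5$, an interior eigenvector of $\mathbf L$ has squared correlation about $0.67$ with the classes. At $\ell=3$, every eigenvector has vanishing correlation.

Earlier analyses of heterogeneous models locate a single transition at the outer edge of the spectrum. This has been done for power normalizations [4], for an optimally reweighted matrix [5], and for rank-one variance profiles [6]. Informative interior eigenvectors were pointed out in [7]. For invariant noise with a general spectrum, the ranges of $\ell$ can overlap, so that one spike creates several outliers [8]. The closest analogue of our first theorem concerns Wigner matrices with a full-rank deformation [9]. Their outliers are governed by a subordination function, which multiplies distances by at least $1/2$ [10]. The bound $1/2$ turns out to be false for $\mathbf L$.

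Our proofs borrow several ideas. The parametrization of the gaps follows [11]. The formula for the mass of the bulks and the square-root behavior at their edges are known in greater generality [12, 13], and we include short proofs for our case. The covering argument in Section 4.4 adapts a classical way of prescribing the critical values of a polynomial. All proofs are in Section 4.

*Notations:* Boldface letters denote vectors and matrices, and $\mathcal D(\mathbf x)$ is the diagonal matrix with diagonal $\mathbf x$. The columns of $\mathbf J\in\{0,1\}^{n\times K}$ are the class indicators. We write $\mathbb C^+$ for the open upper half-plane. The Stieltjes transform of $\nu$ is $\int(\lambda-z)^{-1}\nu(d\lambda)$.

## 2. MAIN RESULTS

We first treat arbitrary weight distributions, and then those with finitely many values.

### 2.1. General weights

The graph is undirected and has no loops. Its edges are independent given the weights, and it has a fixed number $K$ of classes. The regime is that of [3].

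**Assumption 1.** *As $n\to\infty$:*

1. *$C_{ab}=1+M_{ab}/\sqrt n$ for a fixed symmetric matrix $\mathbf M$;*
2. *the $q_i$ are i.i.d. with law $\mu$, compactly supported in $(0,1)$ and of mean $m_\mu$;*
3. *$|\mathcal C_a|/n\to c_a>0$, and we set $\mathbf c=(c_a)_{a\le K}$.*

The limiting spectrum is described by the following known result.

**Lemma 1** (Limiting spectrum; [3, Lemma 1], [12, Theorem 2.1])**.** *There are analytic functions $e_1,e_2:\mathbb C^+\to\mathbb C^+$ such that*

$$e_1(z)=\int\frac{h_z(t)}t\,\mu(dt),\qquad e_2(z)=\int h_z(t)\,\mu(dt),\qquad h_z(t)=\frac{t}{-zt-e_1(z)+e_2(z)t},$$

*and such that each $z\mapsto h_z(t)$, $t\in\operatorname{supp}\mu$, is the Stieltjes transform of a probability measure. They are unique. These measures are symmetric and have uniformly bounded supports. The same holds if $\mu$ is compactly supported in $(0,1]$.*

Let $\nu$ be the measure with Stieltjes transform $e_2$. It is the limiting eigenvalue distribution of $m_\mu^2\mathbf L$. We call the connected components of $\mathcal S=\operatorname{supp}\nu$ *bulks*, and those of $\mathbb R\setminus\mathcal S$ *gaps*.

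Put $\mathbf U=\mathbf J-\mathbf 1_n\mathbf c^{\mathsf T}$. The *signal eigenvalues* are the nonzero eigenvalues of $(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\mathsf T})\mathbf M$, which are also the nonzero limiting eigenvalues of $\frac1n\mathbf U\mathbf M\mathbf U^{\mathsf T}$. Define

$$\Lambda(z)=-\frac1{e_2(z)},\qquad \mathcal B=\mathbb R\setminus\Lambda(\mathbb R\setminus\mathcal S).$$

The outlier equation of [3] reads $\Lambda(\rho)=\ell$. The *blind set* $\mathcal B$ thus consists of the signal strengths for which it has no solution. It is symmetric and depends only on $\mu$.

Being increasing inside a gap is a general property of Stieltjes transforms. Our first result compares different gaps.

**Theorem 1** (Expansion across the bulks)**.** *Let $\mu$ be as in Assumption 1. Then $0\in\mathcal S$, the function $e_2$ has no zero in $\mathbb R\setminus\mathcal S$, and for all $\rho_0<\rho_1$ in $\mathbb R\setminus\mathcal S$,*

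$$\Lambda(\rho_1)-\Lambda(\rho_0)>\tfrac13(\rho_1-\rho_0).\tag{1}$$

*No constant larger than $1/3$ is valid for all $\mu$, even among measures with two atoms.*

**Corollary 1** (Blind windows)**.** *There is an increasing bijection between the bulks and the components of $\mathcal B$. A bulk of width $w$ corresponds to a component of length at least $w/3$, and this constant is optimal. In particular, the positive values of $\ell$ outside $\mathcal B$ form a half-line if and only if $\mathcal S$ is connected.*

**Remark 1** (Number of isolated eigenvalues)**.** Remark 1 of [3] bounds the number of isolated eigenvalues by $K-1$, using the rank of the signal. A rank argument gives this bound only within each gap, and the global bound fails in other models [8]. Theorem 1 supplies the missing step: the outlier equations have at most $K-1$ solutions in total, counted with multiplicity.

We next describe the eigenvectors, including those whose eigenvalues lie in the bulks. By symmetry we take $\ell>0$.

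**Theorem 2** (Eigenvectors)**.** *Let Assumption 1 hold, and let $\mathbf v$ be a deterministic unit eigenvector of $\frac1n\mathbf U\mathbf M\mathbf U^{\mathsf T}$ whose eigenvalue tends to $\ell>0$. All limits below are in probability.*

1. *Suppose $\ell\notin\mathcal B$. Let $\rho\notin\mathcal S$ be the unique solution of $\Lambda(\rho)=\ell$, and put $q_*=\sqrt{1+\rho\ell-\ell^2}\,/(1+\rho\ell)$. Then $q_*\notin\operatorname{supp}\mu$ and*
$$\nu((\rho,\infty))=\mu((0,q_*))<\tfrac12.\tag{2}$$
*Let $\mathbf\Pi$ be the spectral projector of $m_\mu^2\mathbf L$ on an interval $[\rho-\varepsilon,\rho+\varepsilon]$ disjoint from $\mathcal S$. For every bounded measurable $f$,*
$$\mathbf v^{\mathsf T}\mathcal D(f(\mathbf q))\,\mathbf\Pi\mathbf v\to\frac{\ell^2}{(1+\rho\ell)\Lambda'(\rho)}\int\frac{t f(t)}{t-q_*}\,\mu(dt).\tag{3}$$

2. *Suppose that $\int(t-s)^{-2}\mu(dt)=\infty$ for every $s\in\operatorname{supp}\mu$, as is the case for finite mixtures of atoms and uniform laws. If $\ell\in\mathcal B$, then $\max_{\mathbf u}|\mathbf u^{\mathsf T}\mathbf v|\to0$, where the maximum is over all unit eigenvectors of $\mathbf L$.*

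For $f=1$, the limit in (3) is $1/\Lambda'(\rho)$, in agreement with [3, Theorem 3].

**Remark 2** (Sign reversal)**.** The kernel in (3) changes sign at $q_*$. An interior eigenvector is therefore correlated with $\mathbf v$ on the nodes of weight above $q_*$, and with $-\mathbf v$ on the others. By (2), if its eigenvalue is the $j$-th largest, the reversal affects the $j+o(n)$ nodes of lowest weight.

### 2.2. Finitely many weights

Corollary 1 bounds the blind windows in terms of the bulks. The next result shows that the windows themselves obey no constraint other than their number.

**Theorem 3** (All phase diagrams)**.** *Let $r\ge1$.*

1. *If $\mu$ satisfies Assumption 1 and its support has $r$ connected components, then there are $k\le r$ and $0<\beta_1<\dots<\beta_{2k-1}$ such that*
$$\mathcal B\cap[0,\infty)=[0,\beta_1]\cup[\beta_2,\beta_3]\cup\dots\cup[\beta_{2k-2},\beta_{2k-1}].\tag{4}$$

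2. *Conversely, for any $0<\beta_1<\dots<\beta_{2r-1}$, there is a probability measure $\mu$ consisting of exactly $r$ atoms in $(0,1)$ for which (4) holds with $k=r$.*

The leading eigenvalue separates only for $\ell>\beta_{2r-1}$. Hence, already with two weights, an interior eigenvector can detect a signal that is weaker by an arbitrarily large factor. On the other hand, a measure supported on an interval has a single transition. This covers the uniform law simulated in [3].

The points $\beta_i$ are computed from the critical points of the explicit function $Z$ in (11) below. For $\mu=0.98\,\delta_{0.8}+0.02\,\delta_{0.1}$, one finds numerically

$$\mathcal B\cap[0,\infty)\approx[0,\,0.77]\cup[2.30,\,4.64].$$

With two equal classes and $\mathbf M=\delta\mathbf I_2$, the signal eigenvalue is $\ell=\delta/2$. The cases $\delta=3$ and $\delta=6$ give the example of the introduction.

## 3. CONCLUDING REMARKS

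It was observed in [3] that degree heterogeneity harms $\mathbf L$ by spreading its spectrum. Corollary 1 puts a sharp lower bound on this harm, since every bulk removes a range of signal strengths at least one third as wide as itself. Theorem 3 shows that these ranges can lie anywhere, so the performance of $\mathbf L$ cannot in general be reported as a threshold.

The blind windows are a property of the eigenvectors of $\mathbf L$. They do not mean that the communities are statistically undetectable, and reweighted matrices such as that of [5] have a single transition.

We have not determined whether the measure in Theorem 3 is unique, although the numbers of parameters agree. It also remains to be seen which of the normalizations of [4] satisfy an inequality like (1).

## 4. PROOFS

We set $y=1/t$ with $t\sim\mu$, write $\langle\cdot\rangle$ for the expectation, and let $\mathcal Y$ be the support of $y$. In Sections 4.1 and 4.2, we allow any compact $\mathcal Y\subset[1,\infty)$.

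### 4.1. Stable solutions

A *solution at $z\in\mathbb C$* is a bounded function on $\mathcal Y$ of the form

$$m=\frac1{w-ay},\qquad a=\langle ym\rangle,\quad b=\langle m\rangle,\quad w=z+b.$$

We have $a\neq0$, since otherwise $m$ would be a nonzero constant and $a=m\langle y\rangle\ne0$. Put $\xi=w/a$, so that $\xi\notin\mathcal Y$. Averaging $(w-ay)m=1$ gives

$$wb=1+a^2.\tag{5}$$

If $m$ is a solution at $z$, then $-m$ and $\bar m$ are solutions at $-z$ and $\bar z$. Lemma 1 provides the *canonical solution* $m_z(y)=-h_z(1/y)$, for which $a=-e_1$ and $b=-e_2=1/\Lambda$.

For solutions $m_0,m_1$ at $z_0,z_1$, define $\Delta=w_1a_0-w_0a_1=a_0a_1(\xi_1-\xi_0)$ and

$$\tau_{01}=\langle(y^2-1)m_0m_1\rangle,\qquad\sigma_{01}=\frac{\langle m_0m_1\rangle-b_0b_1}{a_0a_1},\qquad\gamma_{01}=\langle(y-1)m_0m_1\rangle.$$

For one solution $m$, let $\tau,\sigma,\gamma\ge0$ be these quantities for the pair $(m,\bar m)$. We call $m$ *stable* if $\tau+\sigma<1$. The Cauchy–Schwarz inequality gives $|\tau_{01}|^2\le\tau_0\tau_1$, and likewise for $\sigma$ and $\gamma$. Hence two stable solutions satisfy

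$$|\tau_{01}|+|\sigma_{01}|<1.\tag{6}$$

**Lemma 2** (Two-point identities)**.** *Any two solutions satisfy*

$$\Delta\sigma_{01}=a_0b_1-a_1b_0,\qquad\Delta\gamma_{01}=a_0(a_0-b_0)-a_1(a_1-b_1),\tag{7}$$

$$\Delta(1-\sigma_{01}\mp\tau_{01})=(a_0\pm a_1)(z_1\mp z_0).\tag{8}$$

*There is at most one stable solution at each $z\ne0$. The canonical solution at $z\in\mathbb C^+$ is stable, with*

$$1-\tau-\sigma=\Im z\,\langle y|m_z|^2\rangle/|\Im a|.\tag{9}$$

*Proof.* We have $\Delta m_0m_1=a_0m_0-a_1m_1$ and $\Delta ym_0m_1=w_0m_0-w_1m_1$. Thus, for $j=0,1,2$, the quantity $\Delta\langle y^jm_0m_1\rangle$ equals respectively

$$a_0b_0-a_1b_1,\qquad a_0^2-a_1^2,\qquad w_0a_0-w_1a_1.$$

With (5), these give (7) and $\Delta\tau_{01}=a_0z_0-a_1z_1$, and (8) follows.

For two stable solutions at the same $z\neq0$, (6) and the upper signs in (8) give $\Delta=0$. The lower signs then give $a_0=a_1$, so $m_0=m_1$.

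If $\Delta\ne0$, multiplying the first identity in (8) by $(a_0-a_1)/\Delta$ gives

$$(1-\sigma_{01}-\tau_{01})(a_0-a_1)=(z_1-z_0)\langle ym_0m_1\rangle.$$

Applied to $(m_z,\bar m_z)$, this is (9) on the dense set where $a^2\notin\mathbb R$. It extends to $\mathbb C^+$ by continuity. ∎

For a real solution, $b\neq0$ by (5), and we put

$$\ell=1/b,\qquad u=a/b,\qquad\theta=a^2-b^2,\qquad Q=1+w^2-a^2.$$

Equation (5) gives

$$z=\ell(1+\theta),\qquad u^2=1+\theta\ell^2,\qquad\ell w=\ell^2+u^2,\qquad Q=u^2(3+\theta)+\ell^2(1-\theta).$$

**Lemma 3** (Real solutions)**.** *A real solution has $\xi>1$ and $\tau+\sigma=\theta+\sigma Q$. If it is stable, then $z,a,b$ are nonzero and have the same sign, and*

$$|\theta|<1,\qquad\sigma<\frac{1-\theta}Q,\qquad\gamma<\frac{1+\theta}{3+\theta}.\tag{10}$$

*Proof.* Since $a^2=\langle y/(\xi-y)\rangle>0$, we have $\xi>\min\mathcal Y\ge1$. So $Q>1$, and by (5) the numbers $a,w,b$ have the same sign. From $\operatorname{Var}m=a^2\sigma$ and $ym=\xi m-1/a$, we obtain

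$$\tau=\theta+\sigma(Q-1),\qquad\gamma=b(a-b)+\sigma a(w-a).$$

Stability therefore means $\sigma<(1-\theta)/Q$, which forces $\theta<1$. It also gives

$$0\le\tau<(Q-1+\theta)/Q=z(w+b)/Q.$$

Hence $zb>0$, that is, $\theta>-1$. Finally, $a(w-a)>0$, so

$$Q\gamma<Qb(a-b)+(1-\theta)a(w-a)=(1+\theta)u^2-(2+z\ell)(a-b)^2.$$

Both sides of the last equality expand to $2u-1+(u-1)(2u^2-u+1)/\ell^2$. Since $z\ell>0$ and $Q\ge u^2(3+\theta)$, the bound on $\gamma$ follows. ∎

Now let $g(\xi)=\langle(\xi-y)^{-1}\rangle$. For real $\xi\notin\mathcal Y$ with $\xi g(\xi)>1$, set

$$a=\sqrt{\xi g(\xi)-1},\qquad Z(\xi)=a\xi-\frac{g(\xi)}a=a\Big(\xi-\frac1\xi\Big)-\frac1{a\xi}.\tag{11}$$

Then $1/(a(\xi-y))$ is a solution at $Z(\xi)$, with $\ell=a/g(\xi)$. The same formulas give solutions for nearby complex $\xi$. Letting two points merge in (8) shows that $Z'=a(1-\tau-\sigma)/2$. We call such a real $\xi$ *admissible* if $Z'(\xi)>0$, that is, if this solution is stable.

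**Lemma 4** (Gaps)**.** *The canonical solution extends to a real stable solution at each $\rho\notin\mathcal S$. In particular $0\in\mathcal S$. The map $Z$ is a bijection from the admissible set onto $(0,\infty)\setminus\mathcal S$, and*

$$\nu((Z(\xi),\infty))=\mathbb P(y>\xi).\tag{12}$$

*Each component of $\mathbb R\setminus\mathcal Y$ meets the admissible set in an interval, possibly empty.*

*Proof.* For almost every $y$, the measure representing $-m_z(y)$ is carried by $\mathcal S$. So $a$ and $b$ are analytic off $\mathcal S$. Moreover $|w-ay|\ge\operatorname{dist}(z,\mathcal S)$ for almost every $y$, hence on all of $\mathcal Y$. This gives a real solution at $\rho\notin\mathcal S$. It is stable by (9), since $\Im a=O(\Im z)$ near $\rho$. By Lemma 3, $\rho\ne0$, and $\rho=Z(\xi)$ with $\xi$ admissible if $\rho>0$.

Conversely, $Z$ is locally biholomorphic near an admissible point, and the associated solutions are stable. By uniqueness, they are canonical over $\mathbb C^+$. Thus $e_2$ continues analytically through $Z(\xi)$ with real values on the real axis, and $Z(\xi)\notin\mathcal S$. Uniqueness also shows that $Z$ is injective on the admissible set.

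For the canonical solution on $\mathbb C^+$, we have

$$\int\log(z-\lambda)\,\nu(d\lambda)=\langle\log(w-ay)\rangle+\tfrac12(a^2-b^2).$$

Indeed, both sides have derivative $b$, and their difference vanishes at $i\infty$. Taking imaginary parts as $z\to Z(\xi)$ gives (12).

By (12), two admissible points in the same component of $\mathbb R\setminus\mathcal Y$ are mapped into the same gap. Since $\xi$ is a continuous function of $\rho$ on that gap, the points between them are admissible. ∎

### 4.2. Proof of Theorem 1 and Corollary 1

By Lemmas 3 and 4, $\Lambda(\rho)/\rho=1/(1+\theta)>1/2$ off $\mathcal S$. This proves (1) when $\rho_0<0<\rho_1$. By symmetry, it remains to consider real stable solutions at $0<z_0<z_1$.

**Step 1: monotonicity.** By (6) and (8), $\Delta>0$ and $a_0>a_1>0$. The expression $z=\ell(1+a^2)-1/\ell$ increases in both $\ell$ and $a$, so $\ell_0<\ell_1$.

Suppose that (1) fails. Since $3\ell-z=\ell(2-\theta)$, this means that

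$$x:=\frac{\ell_0}{\ell_1}\ge x_*:=\frac{2-\theta_1}{2-\theta_0}.$$

As $x<1$, we get $\theta_0<\theta_1$. Put $S=\theta_0+\theta_1$, $P=\theta_0\theta_1$ and $E=\theta_1-x^2\theta_0$. Then

$$\frac E{1-x^2}=\theta_0+\frac{\theta_1-\theta_0}{1-x^2}\ge\theta_0+\frac{\theta_1-\theta_0}{1-x_*^2}=\frac{4-P}{4-S}>0.\tag{13}$$

Hence $u_1^2-u_0^2=\ell_1^2E>0$. The ratio $\kappa=u_1/u_0$ satisfies $\kappa>1$ and $\kappa x=a_1/a_0<1$.

**Step 2: the inequality $\sigma_{01}^2\le\sigma_0\sigma_1$.** Let $\alpha_j=(3+\theta_j)/(1-\theta_j)>1$. By (7) and $\ell w=\ell^2+u^2$,

$$\frac1{|\sigma_{01}|}=u_0u_1+\frac{u_0\ell_1^2-u_1\ell_0^2}{u_1-u_0}.$$

By (10), $1/\sigma_j>u_j^2\alpha_j+\ell_j^2$. Therefore $1/|\sigma_{01}|>u_0u_1\sqrt{\alpha_0\alpha_1}+\ell_0\ell_1$, and

$$\sqrt{\alpha_0\alpha_1}-1<\frac{(\ell_0+\ell_1)(u_0\ell_1-u_1\ell_0)}{u_0u_1(u_1-u_0)}=\frac{(1+x)(1-\kappa x)(1+1/\kappa)}E\le2\,\frac{4-S}{4-P}.\tag{14}$$

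The last inequality uses $\kappa>1$ and (13).

The condition $\alpha_0\alpha_1\ge9$ is equivalent to $3S\ge2P$. It implies $S\ge P$: this is immediate if $P\le0$, and otherwise both $\theta_j$ lie in $(0,1)$. But then (14) gives $\alpha_0\alpha_1<9$. So in every case $\alpha_0\alpha_1<9$ and $3S<2P$. Since $1<\alpha_0<\alpha_1$, we have $\alpha_0<3$ and $\alpha_1<9$. It follows that

$$\theta_0<0,\qquad\theta_1<\tfrac35,\qquad S<0.$$

**Step 3: the inequality $\gamma_{01}^2\le\gamma_0\gamma_1$.** The function $\varphi(u)=2(1-1/u)-u_0(1-1/u^2)$ attains its minimum at $u_0$, and $\varphi(u_0)=2-u_0-1/u_0\le0$. As $a_1<a_0$, we get $a_1^2\varphi(u_1)\ge a_0^2\varphi(u_0)$. Since $a^2\varphi(u)=2a(a-b)-u_0\theta$, equation (7) gives

$$-\Delta\gamma_{01}\ge\tfrac12u_0(\theta_1-\theta_0).\tag{15}$$

Next, substituting $w=z+b$ in $\Delta$ yields

$$\frac{x\Delta}{u_0}=1+\theta_1-\kappa x^2(1+\theta_0)-\frac{\kappa-1}{\ell_1^2}=1-x^2+E-E\,\frac{1+\ell_0^2(1+\theta_0)}{u_0(u_0+u_1)}.$$

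By Step 2, $x\ge x_*>7/15$, so $x^2(4+\theta_0)>3/5>\theta_1$. Consequently

$$u_0(u_0+u_1)\le\tfrac32u_0^2+\tfrac12u_1^2=2+\tfrac32\theta_0\ell_0^2+\tfrac12\theta_1\ell_1^2\le2+2\ell_0^2(1+\theta_0).$$

Thus $x\Delta/u_0\le1-x^2+E/2$. With (15), this gives

$$|\gamma_{01}|\ge\frac{x(\theta_1-\theta_0)}{2+\theta_1-x^2(2+\theta_0)}\ge\frac{4-2S+P}{12-2S-P},$$

where we have evaluated the increasing middle expression at $x_*$. The last bound in (10) now gives

$$\Big(\frac{4-2S+P}{12-2S-P}\Big)^2<\frac{(1+\theta_0)(1+\theta_1)}{(3+\theta_0)(3+\theta_1)}=\frac{1+S+P}{9+3S+P}.\tag{16}$$

If $P\ge0$, both $\theta_j$ are nonpositive. The left side of (16) then exceeds $1/9$ and the right side does not, a contradiction.

If $P<0$, raise $S$ to $0$ with $P$ fixed. This lowers the left side and raises the right side. We obtain $(4+P)^2(9+P)<(1+P)(12-P)^2$, that is, $40P^2<32P$. This is again a contradiction, and (1) is proved.

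**Step 4: optimality.** Let $y$ equal $1$ with probability $1-p$ and $Y>1$ with probability $p$. Let $s^2$ be its variance, and put $c=1+Y-\langle y\rangle$. Along the solutions (11),

$$u=\xi-\frac1{g(\xi)}=\langle y\rangle+\frac{s^2}{\xi-c},\qquad\ell^2=u(\xi-u),\qquad z=\ell+\frac{u^2-1}\ell,$$

and (7) gives $\sigma=-u'(\xi)/u^2$.

Fix $\chi>\sqrt{Y+2}$, take $\xi_\pm=c\pm s\chi$, and let $p\to0$. Then

$$u_\pm=1\pm\frac s\chi+O(s^2),\qquad\ell_\pm^2=Y-1\pm s\Big(\chi+\frac{Y-2}\chi\Big)+O(s^2).$$

Also $\theta+\sigma Q\to(Y+2)/\chi^2<1$, so both points are admissible for small $p$. We find

$$\frac{z_+-z_-}{\ell_+-\ell_-}\to1+\frac4{\chi^2+Y-2}.$$

This approaches $3$ as $\chi^2\downarrow Y+2$ and $Y\downarrow1$. Admissibility is an open condition and the ratio is continuous. We may therefore move the atom at $1$ slightly to the right, so that Assumption 1 holds. ∎

*Proof of Corollary 1.* On $\mathbb R\setminus\mathcal S$, the function $\Lambda$ is increasing and tends to $\pm\infty$ at $\pm\infty$. By Cauchy–Schwarz, $\Lambda'=e_2'/e_2^2\ge1$.

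For $\ell\in\mathcal B$, the open sets $\{\Lambda<\ell\}$ and $\{\Lambda>\ell\}$ are separated by exactly one bulk $[s_-,s_+]$. The values of $\ell$ associated with this bulk form the interval $[\sup_{\rho<s_-}\Lambda,\ \inf_{\rho>s_+}\Lambda]$. Its length is at least $(s_+-s_-)/3$ by (1). The intervals of distinct bulks are separated by values of $\Lambda$, so they are the components of $\mathcal B$.

In Step 4, exactly one bulk lies between $z_-$ and $z_+$, by Lemma 4. Since $\Lambda'\ge1$, moving these points to the edges of that bulk only lowers the ratio $(\ell_+-\ell_-)/(z_+-z_-)<1$. This proves optimality. ∎

### 4.3. Proof of Theorem 2

At $\rho$, we have $1/\xi=u/(\ell w)=q_*$. So (2) follows from (12), the symmetry of $\nu$, and $0\in\mathcal S$.

Put

$$\mathbf W=n^{-1/2}\mathcal D(\mathbf q)^{-1}(\mathbf A-\mathbb E[\mathbf A|\mathbf q])\mathcal D(\mathbf q)^{-1},\qquad\mathbf T=\mathbf I_n-\frac{\mathbf 1_n\mathbf q^{\mathsf T}}{\mathbf q^{\mathsf T}\mathbf 1_n}.$$

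We use two results of [3, 4]. First, $\|\mathbf W\|$ is bounded in probability and

$$\big\|m_\mu^2\mathbf L-\mathbf T\mathbf W\mathbf T^{\mathsf T}-\tfrac1n\mathbf U\mathbf M\mathbf U^{\mathsf T}\big\|\to0.$$

Second, for $z\in\mathbb C^+$ and $\mathbf G=(\mathbf W-z)^{-1}$, we have $\mathbf d_1^{\mathsf T}[\mathbf G-\mathcal D(h_z(\mathbf q))]\mathbf d_2\to0$ for all vectors $\mathbf d_1,\mathbf d_2$ of bounded norm that depend only on $\mathbf q$.

Let $\mathbf F=\mathcal D(f(\mathbf q))$, and let $\mathbf v',\mathbf v''$ be deterministic unit vectors in the range of $\mathbf U$. They are constant on classes and asymptotically orthogonal to $\mathbf 1_n/\sqrt n$. The law of large numbers gives

$$\mathbf v'^{\mathsf T}\mathbf F\mathbf G\mathbf v''=\mathbf v'^{\mathsf T}\mathbf v''\int fh_z\,d\mu+o(1).$$

Together with $\mathbf G\mathbf W=\mathbf I_n+z\mathbf G$, it also shows that $\mathbf v'^{\mathsf T}\mathbf F\mathbf G$ asymptotically annihilates $\mathbf 1_n/\sqrt n$ and $\mathbf W\mathbf q/\sqrt n$. Hence $\|\mathbf v'^{\mathsf T}\mathbf F\mathbf G(\mathbf T\mathbf W\mathbf T^{\mathsf T}-\mathbf W)\|\to0$, and the last display also holds for the resolvent of $\mathbf T\mathbf W\mathbf T^{\mathsf T}$. The resolvent identity, written in an eigenbasis of $\frac1n\mathbf U\mathbf M\mathbf U^{\mathsf T}$, then gives

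$$\mathbf v^{\mathsf T}\mathbf F(m_\mu^2\mathbf L-z)^{-1}\mathbf v\to\frac{\int fh_z\,d\mu}{1+\ell e_2(z)}.\tag{17}$$

The corresponding spectral measures therefore converge weakly. For $f=1$, the limit $\varpi$ has Stieltjes transform $1/(\ell-\Lambda(z))$.

If $\ell\notin\mathcal B$, then $\rho$ is the only point of $\operatorname{supp}\varpi$ outside $\mathcal S$. By Cauchy–Schwarz, eigenvalues near $\rho\pm\varepsilon$ contribute nothing for general $f$ either. Taking the residue of (17) at $\rho$ gives (3), because

$$-h_\rho(t)=\frac{\ell\,t}{(1+\rho\ell)(t-q_*)}.$$

For the second statement, it suffices to show that $\varpi$ has no atom, since the distribution functions then converge uniformly. Suppose that it has an atom at $\lambda$. Then $\Lambda(\lambda+i\eta)=\ell+O(\eta)$ as $\eta\downarrow0$. Thus $b\to1/\ell$ and $|\Im a|\le(\max\mathcal Y)|\Im b|=O(\eta)$. Since $\langle y|m|^2\rangle\ge|b|^2$, equation (9) keeps $1-\tau-\sigma$ bounded away from zero.

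By (5), along a subsequence, $(w,a)$ converges to a real pair $(w_*,a_*)$ with $w_*\ne0$. As $\tau<1$ and $\min\mathcal Y>1$, Fatou's lemma gives $\langle(w_*-a_*y)^{-2}\rangle<\infty$. By the hypothesis on $\mu$, the function $w_*-a_*y$ has no zero on $\mathcal Y$.

The solutions therefore converge uniformly to a real stable solution at $\lambda$ with $b=1/\ell$. Lemma 4 gives $\lambda\notin\mathcal S$ and $\Lambda(\lambda)=\ell$, contrary to $\ell\in\mathcal B$. ∎

### 4.4. Proof of Theorem 3

Admissible points exceed $\min\mathcal Y$, and only $r$ components of $\mathbb R\setminus\mathcal Y$ lie there. By Lemma 4, there are $k\le r$ positive gaps, counting the unbounded one. Since $\mathcal S$ is symmetric and contains $0$, there are $2k-1$ bulks.

The inequalities $\tau<1$ and $\min\mathcal Y>1$ bound $e_2$ on $\mathbb C^+$. So $\nu$ has no atom, and every bulk has positive width. Corollary 1 now gives the first statement.

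For the converse, we first prescribe the edges of the bulks, and then pass to the $\beta_i$. Let $\mathcal U$ be the set of laws with atoms $1<y_1<\dots<y_r$ and masses $p_j>0$ that have $2r-1$ bulks. Equivalently, each interval $(y_j,y_{j+1})$ contains an admissible point. Thus $\mathcal U$ is open in a parameter space of dimension $2r-1$.

The set $\mathcal U$ is nonempty. Indeed, the admissible set of the point mass at $y_1$ is an open half-line. Place $y_2,\dots,y_r$ in it and choose a point of that half-line in each $(y_j,y_{j+1})$. These points remain admissible when $p_2,\dots,p_r$ are small.

Let $\mathcal W=\{0<s_1<\dots<s_{2r-1}\}$, and let $\mathcal E:\mathcal U\to\mathcal W$ send a law to the positive edges of its bulks.

**Step 1: $\mathcal E$ is a local diffeomorphism.** Let $\xi_1<\dots<\xi_{2r-1}$ be the finite endpoints of the admissible intervals. On these intervals, $\tau<1$ bounds each $m(y_j)$, and hence $a$. Since $|\xi-y_j|=1/|a\,m(y_j)|$, no $\xi_i$ is an atom. Also $a(\xi_i)>0$, because $a$ decreases along the unbounded admissible set, by Step 1 of Section 4.2. So $Z$ is analytic at $\xi_i$, with $Z'(\xi_i)=0$ and $Z(\xi_i)=s_i$.

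These zeros of $Z'$ are simple. Otherwise $Z-s_i$ would vanish either to order at least $4$, or to order $3$ with a positive coefficient, since $Z'>0$ on one side. In both cases, two distinct points of $\mathbb C^+$ near $\xi_i$ would have the same image in $\mathbb C^+$. At both points, (8) applied to $(m,\bar m)$ gives

$$1-\tau-\sigma=\frac{2\,\Re a\,\Im Z}{|a|^2\,\Im\xi}>0.$$

This contradicts the uniqueness in Lemma 2.

By the implicit function theorem, the $\xi_i$ are smooth on $\mathcal U$. So are the $s_i$ and the transition points $\beta_i=a(\xi_i)/g(\xi_i)$. A tangent vector to $\mathcal U$ changes $g$ by

$$\dot g(\xi)=\sum_j\frac{\dot p_j}{\xi-y_j}+\sum_j\frac{p_j\dot y_j}{(\xi-y_j)^2},\qquad\sum_j\dot p_j=0.$$

By (11) and $Z'(\xi_i)=0$, the variation $\dot s_i$ is a positive multiple of $\dot g(\xi_i)$. The numerator of $\dot g$ has degree at most $2r-2$. If all $2r-1$ variations vanish, then $\dot g\equiv0$ and the tangent vector is zero.

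**Step 2: $\mathcal E$ is proper.** If $\mathcal S\subset[-R,R]$, then at $z=2R$ we have $m>0$ and $a\ge b\ge1/(3R)$. Hence

$$y_r<\xi(2R)\le1+6R^2.\tag{18}$$

Consider a sequence in $\mathcal U$ whose edges converge in $\mathcal W$, and let $\mathcal S_*$ be the limiting union of $2r-1$ intervals. By (18), we may assume that the atoms and masses converge. The limit law has at most $r$ atoms, all in $[1,\infty)$. We mark its associated objects with the index $\infty$.

The system of Lemma 1 is a uniform contraction for large $|z|$, so $\nu_n\to\nu_\infty$ weakly. This gives $\mathcal S_\infty\subset\mathcal S_*$.

Conversely, let $\xi$ be admissible for the limit law and different from the limits of the $r$ atoms. A fixed neighborhood of $\xi$ is eventually admissible, and $Z_n\to Z_\infty$ there. So $Z_\infty(\xi)\notin\mathcal S_*$. By Lemma 4, the set $\mathcal S_*\setminus\mathcal S_\infty$ is finite. It is also open in $\mathcal S_*$, hence empty. The limit law thus has $2r-1$ bulks and, by Lemma 4, exactly $r$ atoms.

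It remains to exclude $y_1=1$. By (12), the central bulk has mass $2p_1-1$, which is therefore positive. If $y_1=1$, then as $\xi\downarrow1$,

$$aZ=(\xi^2-1)g-\xi\to2p_1-1,\qquad a^2\sim\frac{p_1}{\xi-1}.$$

So $Z$ is $\sqrt{\xi-1}$ times a function that is analytic and positive at $1$. All $\xi$ slightly above $1$ are then admissible, and all small positive numbers lie outside $\mathcal S_\infty$. This contradicts $\mathcal S_\infty=\mathcal S_*$. The limit law therefore belongs to $\mathcal U$.

A proper local diffeomorphism from a nonempty manifold to a connected one is a covering. Since $\mathcal W$ is convex, $\mathcal E$ has a continuous right inverse, which we now fix.

**Step 3: close edges give close transitions.** Take laws in $\mathcal U$ with $\mathcal S_n\subset[-R,R]$, and points $\rho_n<\rho_n'$ of $[-2R,2R]\setminus\mathcal S_n$ with $\rho_n'-\rho_n\to0$. We claim that $\Lambda_n(\rho'_n)-\Lambda_n(\rho_n)\to0$.

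Off $\mathcal S_n$, the value $\xi_n(\rho)$ increases with $|\rho|$. By (18), we may pass to a subsequence along which the atoms and masses converge, $\rho_n\to\rho_*$ and $\xi_n(\rho_n)\to\xi_*$. Let $\Gamma_n$ be the upper half-circle joining $\rho_n$ to $\rho'_n$. On it, the canonical solution satisfies $H_n(\xi_n(z))=z^2$, where

$$H_n(\xi)=\frac{((\xi^2-1)g_n(\xi)-\xi)^2}{\xi g_n(\xi)-1}.$$

These rational functions converge to $H_\infty$ locally uniformly off a finite set. The limit is nonconstant, because $H_\infty(\xi)\sim\langle y\rangle\xi$ at infinity. On any sufficiently small circle around $\xi_*$, the values $H_n$ thus stay away from $\rho_*^2$ for large $n$. The connected curve $\xi_n(\Gamma_n)$ cannot cross this circle. Hence $\xi_n\to\xi_*$ uniformly on $\Gamma_n$.

By (5), $\zeta=1/a$ solves $\zeta^2+z\xi\zeta+1-\xi^2=0$. The coefficients converge uniformly on $\Gamma_n$, so by connectedness the oscillation of $\zeta$ on $\Gamma_n$ tends to zero. At the two endpoints, $\zeta$ is real and $\Lambda=\xi\zeta/(1+\zeta^2)$. This proves the claim.

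**Step 4: conclusion.** Put $s_0=\beta_0=0$. Through the right inverse of $\mathcal E$, the increments $\delta_i=\beta_i-\beta_{i-1}$ are continuous functions of the increments $d_i=s_i-s_{i-1}>0$. Let $\delta_i^*>0$ be the prescribed values, and consider the box $\prod_i[\varepsilon,3\delta_i^*]$ in the variables $d_i$.

On the face $d_i=3\delta_i^*$, Theorem 1 gives $\delta_i\ge\delta_i^*$. On the face $d_i=\varepsilon$, Step 3, applied to points approaching the two edges, gives $\delta_i\le\delta_i^*$ uniformly once $\varepsilon$ is small. For $i=1$, both statements use the edges $-s_1$ and $s_1$.

By the Poincaré–Miranda theorem, some point of the box satisfies $\delta_i=\delta_i^*$ for all $i$. The corresponding measure $\mu=\sum_jp_j\delta_{1/y_j}$ has the required blind set. ∎
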